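# On the limit of feasibility based bounds tightening beyond linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

FBBT (Feasibility-Based Bounds Tightening) shrinks variable ranges one constraint at a time, and may need infinitely many rounds to reach its limit. Belotti, Cafieri, Lee and Liberti proved that a nonempty limit can be found by linear programming when the constraints are linear and the variables continuous. We extend their theorem to nonconvex constraints and integer variables on a bounded box. Our algorithm returns a box lying between the limit and the limit for the constraints relaxed by $\varepsilon$. For linear constraints one may take $\varepsilon=0$.

Suppose that the nonlinear constraints are smooth and monotone in each variable, with bounded ranges and curvature. The algorithm then solves $O(\varepsilon^{-1/2})$ linear programs per nonlinear variable, whereas FBBT and repeated linearization can need order $1/\varepsilon$ rounds. Other Lipschitz constraints, if we can minimize them over boxes, cost $O(1/\varepsilon)$ per variable, and an integer variable costs the width of its range. Under the Strong Exponential Time Hypothesis none of these three exponents can be lowered, and the first is optimal even for a single square. After a random relaxation of the right-hand sides, the limit itself can be approximated with high probability at an expected cost logarithmic in the accuracy.

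*Keywords:* global optimization, MINLP, range reduction, fixed point, fine-grained complexity.

## 1 Introduction

We consider the constraints of a MINLP (Mixed-Integer Nonlinear Program) in the form

$$g_i(x)\le 0\quad(i\le m),\qquad x\in X^0,\qquad x_j\in\mathbb Z\quad (j\in\mathcal Z). \tag{1}$$

Here $X^0\subset\mathbb R^n$ is a bounded rational box whose $j$-th range has width $R_j$, and the $g_i$ are continuous. The ranges of integer variables have integer endpoints. An equation is written as two inequalities.

FBBT (Feasibility-Based Bounds Tightening) produces a decreasing sequence of boxes, each containing all solutions of (1). We call their intersection $X^*$ the *limit*. The main theorem of Belotti, Cafieri, Lee and Liberti [1, Thm. 4.1] states that if all $g_i$ are linear, integrality is ignored and $X^*\neq\varnothing$, then an LP (Linear Program) yields $X^*$ in polynomial time. For a nonlinear problem this gives only the limit of FBBT on a linear relaxation.

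In this paper we work with the limit on (1) itself. Its bounds may be irrational, so we allow a feasibility tolerance. Let $X^*(\varepsilon)$ be the limit for the constraints $g_i(x)\le\varepsilon$. The *$\varepsilon$-limit problem* asks for a box $\tilde X$, possibly empty, such that

$$X^*\subseteq\tilde X\subseteq X^*(\varepsilon). \tag{2}$$

Thus $\tilde X$ loses no solution of (1), and it is at least as tight as infinitely many rounds of FBBT with tolerance $\varepsilon$.

We admit three types of constraints, defined in Sect. 2.2:

- linear constraints;
- smooth constraints that are monotone in each variable, have curvature at most $\kappa$, and are nonlinear only in the variables indexed by $\mathcal K$;
- $\Lambda$-Lipschitz constraints in the variables indexed by $\mathcal K'$, which we can minimize over boxes.

We solve the $\varepsilon$-limit problem with $O(1+B(\varepsilon))$ LPs of polynomial size, where

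$$B(\varepsilon)=\sqrt{\frac\kappa\varepsilon}\sum_{j\in\mathcal K}R_j\;+\;\frac\Lambda\varepsilon\sum_{j\in\mathcal K'}R_j\;+\;\sum_{j\in\mathcal Z}R_j \tag{3}$$

(Thm. 4.3). Continuous variables that occur only in linear constraints contribute nothing. When all three sums are empty we recover the theorem of [1] for bounded boxes, without the hypothesis $X^*\ne\varnothing$.

The main gain is the square root in the first term. It covers, for instance, all polynomial problems in nonnegative variables once these are put in Smith standard form. We also prove that the exponent of each term of (3) is optimal under SETH (the Strong Exponential Time Hypothesis; Thm. 5.1). Finally, if the right-hand sides are relaxed by a random amount below $\sigma$, then the limit itself can be found to accuracy $\delta$, with high probability, at an expected cost of order $(n+B(\sigma))$ times a factor logarithmic in the ranges and $1/\delta$ (Thm. 4.5).

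### 1.1 Literature review

#### 1.1.1 Propagation and its limit

In constraint programming, the fixed points of FBBT are the hull-consistent, or 2B-consistent, boxes [2, 12]. Extrapolation methods for speeding up their computation are studied in [11]. The survey [17] cites the LP of [1] for linear constraints, and linear relaxation for nonlinear and integer problems.

#### 1.1.2 Monotone systems

Polyhedra with a least element were characterized in [6]. Nonlinear monotone systems have been treated by Newton steps combined with LP [7], and by policy iteration combined with convex optimization [8, 15]. The steps of these methods exploit convexity or concavity of the monotone maps, whereas the maps arising from FBBT contain both convex and concave parts. For general monotone maps, propagation with a tolerance is analysed in [5]. We know of no earlier worst-case bound better than order $1/\varepsilon$ for FBBT on smooth monotone nonconvex constraints.

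Second-order approximation costs $\varepsilon^{-1/2}$ grid points per nonconvex direction, as in the approximation scheme of Vavasis [19]. There the costs of different directions multiply, while in (3) they add. Our treatment of integer bounds by repeated rounding follows the idea used in [9] for two variables per inequality.

#### 1.1.3 Worst-case complexity

Over the integers, deciding whether the limit is nonempty is NP-complete, even for linear constraints [3, 4]. The lower bounds of Sect. 5 draw on two earlier ideas: the hardness of quadratic programming with one concave square [16], and the sawtooth approximation of a parabola [20]. We need a version of the latter that uses only monotone operations. An exponential lower bound on the straight line complexity of the closely related LPs of Markov decision processes appears in [14]. Thm. 4.5 is a smoothed analysis in the spirit of [18].

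### 1.2 Motivation

Spatial Branch-and-Bound builds its relaxations from the current box, so it is natural to alternate between linearizing and tightening. A linearization that is valid on the whole box, however, has a first-order error near the faces. Ex. 2.1 shows that this alternation can be as slow as FBBT.

A tangent model has second-order error, but it is accurate only near the current bounds. If the model has no solution there, then some bound must move, and the difficulty is to identify which one. Lemma 4.2 does this with three LPs.

### 1.3 Contents

Sect. 2 fixes the algorithm and the constraint types, and Sect. 3 characterizes the limit. Sect. 4 contains our algorithm and its analysis. Sect. 5 proves the lower bounds, and Sect. 6 concludes.

## 2 The FBBT algorithm

### 2.1 Propagation operators

Step $i$ of FBBT replaces the current box $X$ by the smallest box containing $\{x\in X\mid g_i(x)\le0\}$. A *round* performs steps $1,\dots,m$ and then rounds the bounds of the integer variables inwards.

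For a linear constraint, step $i$ is the up and down pass of [1]. Factorable constraints are first put in Smith standard form, with one auxiliary variable and one equation per operator. Step $i$ is then interval evaluation and exact inversion of that operator. The variables of (1) include these auxiliary variables.

### 2.2 Constraint types

We assume that each $g_i$ has one of the following types.

**(L)** $g_i$ is affine with rational coefficients.

**(M)** $g_i$ is differentiable, each partial derivative has a known constant weak sign on $X^0$, and

$$|g_i(y)-g_i(x)-\nabla g_i(x)^\top(y-x)|\le\frac\kappa2\max_{j\in\mathcal K}|y_j-x_j|^2\qquad(x,y\in X^0). \tag{4}$$

**(G)** $g_i$ depends only on the variables in $\mathcal K'$, and is $\Lambda$-Lipschitz on $X^0$ in the maximum norm.

We also assume that values and gradients for type (M), and minima over sub-boxes for type (G), can be computed in time polynomial in the input size and the number of bits required. We write $N$ for the input size, which includes $\varepsilon$, $\kappa$ and $\Lambda$.

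The inequalities defining $z=xy$ or $z=x^2$ have type (M), with $\kappa=2$, when the arguments do not change sign. Exponentials, and logarithms on ranges bounded away from zero, also have type (M). Products and squares of arguments that change sign, as well as sines and cosines, have type (G).

### 2.3 Running time

Suppose that all $g_i$ are $\Lambda$-Lipschitz, and stop FBBT when a round moves no continuous bound by more than $\varepsilon/\Lambda$ and no integer bound at all. By Lemma 3.1 below, the last box satisfies (2). This takes $O(1/\varepsilon)$ rounds for fixed data. The next example shows that this order is attained, and that repeated linearization does not improve it.

**2.1 Example (Slow convergence)**
Let $X^0=[0,1]^2$ and $0<\varepsilon\le1/48$, and consider the type (M) constraints

$$x_1^2-x_2\le0,\qquad x_2-x_1^2+3\varepsilon\le0.$$

If both are relaxed by $\varepsilon$, each round still lowers the upper bound of $x_2$ by at least $\varepsilon$. Hence $X^*(\varepsilon)=\varnothing$, and the only answer allowed by (2) is the empty box. FBBT moves each bound of $x_2$ by at most $3\varepsilon$ per round, so it needs order $1/\varepsilon$ rounds.

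Suppose instead that each round replaces $x_1^2$ in the second constraint by its secant over the current range $[l,u]$ of $x_1$, and passes to the smallest box containing the resulting convex set. This is at least as strong as solving the LP of [1] on a linear relaxation of that set. By induction, the range of $x_2$ contains $[l^2,u^2]$, and the new range of $x_1$ is

$$\{t\in[l,u]\mid(t-l)(u-t)\ge3\varepsilon\}.$$

As long as $u-l\ge1/2$, each endpoint moves by at most $12\varepsilon$. Again order $1/\varepsilon$ rounds are needed. □

## 3 Semantics of FBBT

### 3.1 Consistent boxes

We encode a box by the vector $w\in\mathbb R^{2n}$ with $w_j=x_j^U$ and $w_{n+j}=-x_j^L$, and denote the box by $X(w)$. Decreasing $w$ shrinks the box. For $\lambda\le2n$, *face $\lambda$* of a nonempty box is the subset on which bound $\lambda$ is attained. Let

$$\varphi_{i\lambda}(w)=\min\{g_i(x)\mid x\text{ lies in face }\lambda\text{ of }X(w)\}.$$

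A box $X(w)\subseteq X^0$ is *$\varepsilon$-consistent* if it is nonempty, its integer variables have integer bounds, and $\varphi_{i\lambda}(w)\le\varepsilon$ for all $i,\lambda$. The following description of the limit is standard (cf. [1, 12]).

**3.1 Lemma**
*$X^*(\varepsilon)$ contains every $\varepsilon$-consistent box. It is either empty or itself $\varepsilon$-consistent.*

*Proof.* Run FBBT on the constraints $g_i\le\varepsilon$. Every step and every rounding preserves inclusion between boxes, and leaves an $\varepsilon$-consistent box unchanged. Such a box is therefore contained in all iterates.

Now suppose that the limit is nonempty. The integer bounds are eventually constant. Immediately after step $i$, every face of the current box contains a point with $g_i\le\varepsilon$. For fixed $i$ and $\lambda$, a subsequence of these points converges to a point in face $\lambda$ of the limit. By continuity, $g_i\le\varepsilon$ there. □

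### 3.2 Truncated descent

Suppose that $X^*=X(w^*)$ is nonempty and contained in $X(w)\subseteq X^0$. The decrement $w-w^*$ may be large. The next lemma shows that it retains useful information after truncation.

**3.2 Lemma**
*Let $h\in\mathbb R^{2n}$ be positive, and let $\hat d=\min(w-w^*,h)$ componentwise. If $\hat d_\lambda<h_\lambda$, then $\varphi_{i\lambda}(w-\hat d)\le0$ for all $i$.*

*Proof.* We have $w-\hat d\ge w^*$, with equality in coordinate $\lambda$. Thus face $\lambda$ of $X(w-\hat d)$ contains face $\lambda$ of $X^*$. Apply Lemma 3.1 with $\varepsilon=0$. □

## 4 The FBBT limit through linear programs

Throughout this section $\varepsilon>0$, except that $\varepsilon=0$ is allowed when all constraints have type (L). In that case we take $\mathcal K=\mathcal K'=\varnothing$ and drop the first two terms of (3).

### 4.1 Affine models

Write $\lfloor s\rfloor_2$ for the largest power of two not exceeding $s$. The *radius* $h_j$ is the minimum of $R_j+1$ and of those among the following numbers that apply to $j$:

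$$1\quad(j\in\mathcal Z),\qquad\big\lfloor\sqrt{\varepsilon/(2\kappa)}\big\rfloor_2\quad(j\in\mathcal K),\qquad\lfloor\varepsilon/(4\Lambda)\rfloor_2\quad(j\in\mathcal K').$$

Put $h_{n+j}=h_j$ and $D=\{d\in\mathbb R^{2n}\mid0\le d\le h\}$. From (3),

$$\sum_{j\le n}\lfloor R_j/h_j\rfloor\le8B(\varepsilon). \tag{5}$$

We say that an affine function of $d$ has *head* $\lambda$ if the coefficient of $d_\mu$ is nonnegative for every $\mu\ne\lambda$.

**4.1 Lemma**
*Let $X(w)\subseteq X^0$ be nonempty. For all $i,\lambda$ we can compute in polynomial time a rational affine function $\ell_{i\lambda}$ with head $\lambda$ such that*

$$|\varphi_{i\lambda}(w-d)-\ell_{i\lambda}(d)|\le\varepsilon/2$$

*for all $d\in D$ with $X(w-d)\ne\varnothing$.*

*Proof.* For types (L) and (M), the minimum over face $\lambda$ is attained at a corner $c(w)$. At this corner, the variable defining the face is at bound $\lambda$. Every other variable is at its lower bound if $g_i$ is nondecreasing in it, and at its upper bound otherwise. The map $c$ is linear, so

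$$g_i(c(w))-\nabla g_i(c(w))^\top c(d)$$

is affine in $d$. By the choice of the corner it has head $\lambda$.

For type (L) this function equals $\varphi_{i\lambda}(w-d)$. For type (M) its error is at most $\varepsilon/4$, by (4) and the choice of the radii. We round its coefficients, preserving their weak signs, so finely that the additional error on $D$ is at most $\varepsilon/4$.

For type (G), consider face $\lambda$ of $X(w)$ and face $\lambda$ of $X(w-d)$. Every point of one has a point of the other within $h_j$ in each coordinate $j$. Hence $\varphi_{i\lambda}$ changes by at most $\varepsilon/4$. We take for $\ell_{i\lambda}$ a rational constant within $\varepsilon/4$ of $\varphi_{i\lambda}(w)$. □

### 4.2 Finding a bound that must move

Lemmas 3.2 and 4.1 place the truncated decrement $\hat d$ in the set

$$S=\{d\in D\mid \text{for all } i,\lambda:\ d_\lambda=h_\lambda\ \text{ or }\ \ell_{i\lambda}(d)\le\varepsilon/2\}. \tag{6}$$

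This set is defined by disjunctions and need not be convex. LP nevertheless gives us the information we need.

**4.2 Lemma**
*By solving at most three LPs of polynomial size, we can find one of the following:*

1. *a point $d^\circ\in D$ such that $\ell_{i\lambda}(d^\circ)\le\varepsilon/2$ for all $i,\lambda$, and $d^\circ\le d$ for all $d\in S$;*
2. *an index $\bar\lambda$ such that $d_{\bar\lambda}=h_{\bar\lambda}$ for all $d\in S$.*

*Proof.* The first LP computes

$$\rho=\min_{d\in D}\max_{i,\lambda}\ell_{i\lambda}(d),$$

together with optimal multipliers $y\ge0$ of sum one. By duality, $\rho$ is the minimum over $D$ of the affine function $\bar\ell=\sum y_{i\lambda}\ell_{i\lambda}$.

Let $\rho'=\max(\rho,\varepsilon/2)$. The second LP finds a point $d^\circ$ minimizing $\sum_\lambda d_\lambda$ over the nonempty polytope

$$P=\{d\in D\mid\ell_{i\lambda}(d)\le\rho'\text{ for all }i,\lambda\}.$$

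We claim that $d^\circ\le d$ for every $d\in S$. Let $d'=\min(d,d^\circ)$, and fix $i,\lambda$.

- If $d'_\lambda=d^\circ_\lambda$, then $\ell_{i\lambda}(d')\le\ell_{i\lambda}(d^\circ)\le\rho'$, because $\ell_{i\lambda}$ has head $\lambda$.
- Otherwise $d'_\lambda=d_\lambda<d^\circ_\lambda\le h_\lambda$, so $\ell_{i\lambda}(d')\le\ell_{i\lambda}(d)\le\varepsilon/2$.

Thus $d'\in P$, and the minimality of $d^\circ$ gives $d'=d^\circ$. This proves the claim.

If $\rho\le\varepsilon/2$, we have outcome 1. If $\rho>\varepsilon/2$ and $d^\circ_{\bar\lambda}=h_{\bar\lambda}$ for some $\bar\lambda$, we have outcome 2. Assume from now on that $\rho>\varepsilon/2$ and that $d^\circ_\lambda<h_\lambda$ for all $\lambda$.

Since $\rho\le\bar\ell(d^\circ)\le\rho$, the point $d^\circ$ minimizes $\bar\ell$ over $D$, and $\ell_{i\lambda}(d^\circ)=\rho$ whenever $y_{i\lambda}>0$. No coordinate of $d^\circ$ is at its upper limit, so all coefficients of the variables in $\bar\ell$ are nonnegative. Let $H$ be the set of $\lambda$ such that $y_{i\lambda}>0$ for some $i$, and put

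$$f_\lambda=\sum_iy_{i\lambda}(\ell_{i\lambda}-\rho)\qquad(\lambda\in H).$$

Then $f_\lambda$ has head $\lambda$, and $f_\lambda(d^\circ)=0$.

Let $M$ be the $H\times H$ matrix whose entry $(\lambda,\mu)$ is the coefficient of $d_\mu$ in $f_\lambda$. Its off-diagonal entries are nonnegative. Its column sums are coefficients of $\bar\ell$, so they are nonnegative too. By the Perron–Frobenius theorem, every nonnegative square matrix has a nonnegative eigenvector. Applying this to $M$ plus a large multiple of the identity gives $v\ge0$ with $\mathbf 1^\top v=1$ and $Mv=\xi v$. Moreover $\xi=\mathbf 1^\top Mv\ge0$. Therefore the system

$$v\ge0,\qquad\mathbf 1^\top v=1,\qquad Mv\ge0$$

is feasible. The third LP finds a rational solution $v$, which we extend by zero outside $H$. Define

$$\bar s=\min_{\lambda:\,v_\lambda>0}\frac{h_\lambda-d^\circ_\lambda}{v_\lambda},$$

and let $\bar\lambda$ attain this minimum.

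Take any $d\in S$, and let $s\ge0$ be the largest number with $d^\circ+sv\le d$. Equality holds in some coordinate $\lambda$ with $v_\lambda>0$. Since $f_\lambda$ has head $\lambda$,

$$f_\lambda(d)\ge f_\lambda(d^\circ+sv)=s(Mv)_\lambda\ge0.$$

Hence $\ell_{i\lambda}(d)\ge\rho>\varepsilon/2$ for some $i$, and (6) forces $d_\lambda=h_\lambda$. It follows that $s\ge\bar s$, and so

$$d_{\bar\lambda}\ge d^\circ_{\bar\lambda}+\bar sv_{\bar\lambda}=h_{\bar\lambda}.$$

This is outcome 2. □

### 4.3 The algorithm

We call $\lambda$ an *integer index* if it is a bound of an integer variable.

**Algorithm 1** (the $\varepsilon$-limit)

1. Let $w$ encode $X^0$.
2. Build the models of Lemma 4.1 at $w$, and apply Lemma 4.2.
3. If the outcome is a point $d^\circ$ that vanishes at all integer indices, return $X(w-d^\circ)$, which may be empty.
4. Otherwise let $\lambda$ be the index $\bar\lambda$ of outcome 2 or, in outcome 1, an integer index with $d^\circ_\lambda>0$.
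5. Decrease $w_\lambda$ by $1$ if $\lambda$ is an integer index, and by $h_\lambda$ otherwise.
6. If $X(w)=\varnothing$, return $\varnothing$. Otherwise go to Line 2.

A *pass* is one execution of Line 2 and of the lines that follow it.

**4.3 Theorem**
*Suppose that $X^0$ is bounded and that every constraint has type (L), (M) or (G). Then Alg. 1 returns a box $\tilde X$ with $X^*\subseteq\tilde X\subseteq X^*(\varepsilon)$ after at most $1+8B(\varepsilon)$ passes. Each pass solves at most three LPs and takes time polynomial in $N$.*

*Proof.* The vector $w$ decreases and stays integer at integer indices. We show that $X^*\subseteq X(w)$ throughout, and that $X^*\subseteq\tilde X$. For this we may assume that $X^*=X(w^*)$ is nonempty.

If $w\ge w^*$ at the start of a pass, then $\hat d=\min(w-w^*,h)$ lies in $S$. In outcome 1 this gives $d^\circ\le w-w^*$, so a box returned at Line 3 contains $X^*$. In outcome 2 it gives $w_{\bar\lambda}-w^*_{\bar\lambda}\ge h_{\bar\lambda}$. If Line 4 chooses an integer index, then in either outcome $w_\lambda-w^*_\lambda$ is a positive integer. Hence Line 5 preserves $w\ge w^*$.

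Next we show that $\tilde X\subseteq X^*(\varepsilon)$, no longer assuming that $X^*$ is nonempty. If $\tilde X$ is nonempty, it was returned at Line 3. Its integer variables have integer bounds, and

$$\varphi_{i\lambda}(w-d^\circ)\le\ell_{i\lambda}(d^\circ)+\varepsilon/2\le\varepsilon.$$

It is therefore $\varepsilon$-consistent, and Lemma 3.1 applies.

Every pass but the last shortens some range $j$ by at least $h_j$ and leaves it nonempty. The bound on the number of passes now follows from (5). Finally, each $w_\lambda$ differs from its initial value by an integer multiple of $h_\lambda$ or of $1$. Its encoding thus stays polynomial, and so does the size of every LP. □

In Ex. 2.1, Alg. 1 needs $O(\varepsilon^{-1/2})$ passes. For linear constraints we can take $\varepsilon=0$, and then (2) says that $\tilde X=X^*$.

**4.4 Corollary**
*If all constraints are linear and $X^0$ is bounded, then $X^*$ can be computed exactly, whether or not it is empty, by solving $O(1+\sum_{j\in\mathcal Z}R_j)$ LPs. In particular, this takes polynomial time when all variables are continuous or binary.*

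### 4.4 Random right-hand sides

The inclusions (2) do not say that $\tilde X$ is close to $X^*$, since $X^*(\varepsilon)$ can jump as $\varepsilon$ varies. But $X^*(\varepsilon)$ is monotone in $\varepsilon$, so large jumps are rare. We use this to approximate the limit itself.

Fix rationals $\sigma>0$ and $0<\delta<1$, and put

$$W=1+\sum_jR_j,\qquad J=\lceil\log_4(2W/\delta^2)\rceil,\qquad\varepsilon_r=4^{-r}\sigma\quad(0\le r\le J).$$

**4.5 Theorem**
*Under the hypotheses of Thm. 4.3, let $\theta$ be uniform on $\{0,\varepsilon_J,2\varepsilon_J,\dots,\sigma-\varepsilon_J\}$. With an expected number*

$$O\big((n+B(\sigma))\,J\big)$$

*of LPs, of size polynomial in $N$, $J$ and the size of $\sigma$, we can compute a box containing $X^*(\theta)$. With probability at least $1-\delta$, either both boxes are empty, or both are nonempty and their corresponding bounds differ by at most $\delta$.*

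*Proof.* We run Alg. 1 on the constraints $g_i-\theta\le0$ with tolerances $\varepsilon_0,\dots,\varepsilon_J$ in turn, stopping if a run returns the empty box. Each run after the first starts from the last vector $w$ of the previous run, before $d^\circ$ was subtracted. This vector satisfies the invariant in the proof of Thm. 4.3. The output $\tilde X_r$ of run $r$ therefore satisfies

$$X^*(\theta)\subseteq\tilde X_r\subseteq X^*(\theta+\varepsilon_r).$$

For any nondecreasing function $\Psi$ with values in $[0,V]$,

$$\mathbb E[\Psi(\theta+\varepsilon_r)-\Psi(\theta)]\le4^{-r}V. \tag{7}$$

Indeed, the $4^J$ values of $\theta$ split into $4^{J-r}$ progressions of step $\varepsilon_r$, and the sum over each progression telescopes to at most $V$.

Let $h^r_j$ be the radii for tolerance $\varepsilon_r$, always defined from the original widths $R_j$. They satisfy $h^{r+1}_j\ge h^r_j/4$. Let $|X|_j$ be the width of range $j$ of $X$, taken to be zero if $X$ is empty, and set

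$$\Psi(\theta)=\sum_j|X^*(\theta)|_j/h^0_j.$$

By (5), $\Psi\le n+8B(\sigma)$.

At the start of run $r+1$, range $j$ has width at most $|\tilde X_r|_j+2h^r_j$. Every pass but the last shortens some range $j$ by at least $h^{r+1}_j$, and leaves a nonempty box containing $X^*(\theta)$. The number of passes in this run is thus at most

$$1+\sum_j\frac{|\tilde X_r|_j+2h^r_j-|X^*(\theta)|_j}{h^{r+1}_j}\;\le\;1+8n+4^{r+1}\big(\Psi(\theta+\varepsilon_r)-\Psi(\theta)\big).$$

By (7), its expectation is $O(n+B(\sigma))$. Run $0$ obeys the same bound by Thm. 4.3.

For the accuracy, apply (7) with $r=J$ to two other functions. For the indicator of $X^*(\theta)\ne\varnothing$, it shows that $X^*(\theta)=\varnothing\ne X^*(\theta+\varepsilon_J)$ has probability at most $4^{-J}$. For $\sum_j|X^*(\theta)|_j$, together with Markov's inequality, it shows that the total widths of these two boxes differ by more than $\delta$ with probability at most $4^{-J}W/\delta$. The two probabilities add up to at most $\delta$. □

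Since $\theta\ge0$, the computed box always contains the solutions of the unperturbed problem (1).

## 5 Lower bounds

SETH [10] asserts that for every $\beta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $v$ variables cannot be decided in time $2^{(1-\beta)v}v^{O(1)}$.

**5.1 Theorem**
*Let $0<\alpha<1$. Under SETH, no deterministic algorithm solves the $\varepsilon$-limit problem in time $N^{O(1)}(1+B(\varepsilon))^{1-\alpha}$, even on any one of the following classes.*

*(a) The variables are continuous, with ranges in $[0,4]$. All constraints are linear except one, which has type (M) and whose only nonlinear term is a single square.*

*(b) The variables are continuous, with ranges in $[-4,4]$. The constraints are linear or have the form $y^2\le x^2$, where $x$ may change sign.*

*(c) The constraints are linear, some variables are integer, and $\varepsilon=0$.*

*Moreover, deciding whether $X^*\ne\varnothing$ is NP-hard in class (a).*

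Thus the exponent $1/2$ is optimal for type (M). Class (b) shows that it cannot be attained without monotonicity, even for quadratic constraints.

*Proof.* We encode a truth assignment in the digits of one number $t\in[0,1/2]$, and evaluate the formula by a monotone circuit. Put

$$\nu=2,\ \ q(t)=2+2t-t^2\ \text{ in case (a)},\qquad\nu=1,\ \ q(t)=2+t\ \text{ in cases (b), (c)}.$$

In cases (a) and (b), $\operatorname{dist}(t,G)$ is the usual distance from $t$ to a set $G$. In case (c), it is the distance to the first point of $G$ strictly to the right of $t$.

*Step 1: gates.* A gate is a nondecreasing affine function of $t$, a convex combination of earlier gates plus a constant, or a minimum of earlier gates. In case (b) we also allow the maximum of two earlier gates. In case (c) we also allow the functions

$$2+o+\Delta\big(\lfloor(t-o)/\Delta\rfloor+1\big),\qquad0\le o<\Delta\le1/2. \tag{8}$$

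All gates constructed below take values in $[1,4]$.

*Step 2: distances to grids.* For a power of two $\Delta\le1/2$ and a dyadic offset $o$, let

$$T_{\Delta,o}(t)=q(t)+\operatorname{dist}(t,o+\Delta\mathbb Z)^\nu.$$

We claim that $T_{\Delta,o}$ can be computed with $O(\log(1/\Delta))$ gates. In case (c) it is the gate (8), with $o$ reduced modulo $\Delta$.

In the other cases, $T_{1/2,o}$ is the minimum of $q(t)+|t-p|^\nu$ over the at most three grid points $p\in[-1/4,3/4]$. In case (a) this expression equals $2+2(1-p)t+p^2$, which is affine and nondecreasing. In case (b) it equals $\max(2+2t-p,\,2+p)$.

Given $T=T_{\Delta,o}$ and $T'=T_{\Delta,o+\Delta/2}$, we obtain the corresponding pair for $\Delta/2$ from

$$T_{\Delta/2,\,o}=\min(T,T'),\qquad
T_{\Delta/2,\,o+\Delta/4}=\begin{cases}\tfrac12(T+T')-\Delta^2/16&\text{in case (a)},\\[2pt] \max(T,T')-\Delta/4&\text{in case (b)}.\end{cases}$$

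The first identity is immediate. For the second, let $t$ lie between consecutive points $p$ and $p+\Delta/2$ of the union of the two grids, and put $z=t-p-\Delta/4$. The distances from $t$ to the two grids are $\Delta/4+z$ and $\Delta/4-z$. Their mean square is $z^2+\Delta^2/16$, and their maximum is $|z|+\Delta/4$. Finally, $|z|$ is the distance from $t$ to $o+\Delta/4+(\Delta/2)\mathbb Z$. This proves the claim.

*Step 3: the formula.* Take a $k$-CNF formula in $v$ variables, repeating literals so that each clause has exactly $k$. Fix constants $b\ge1$ and $c$ with $2^{c-1}\ge8k$. Split the variables into $s=\lceil v/b\rceil$ blocks of at most $b$, and set

$$Q=2^{b+c},\qquad\Delta_r=Q^{-r}/2\quad(0\le r\le s),\qquad\gamma=\Delta_s^\nu.$$

For $1\le r\le s$, the $r$-th *digit* of $t$ is $\lfloor t/\Delta_r\rfloor\bmod Q$. Its $b$ leading bits assign truth values to block $r$, so every $t$ defines an assignment. Call $t$ *centred* if the $c$ trailing bits of each of its $s$ digits are $10\cdots0$. Every assignment is defined by some centred $t$.

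For a literal $\pi$ in block $r$, let $G_\pi$ be the set of points $(e+1)\Delta_r$, with $e\in\mathbb Z$, such that the digit $e\bmod Q$ falsifies $\pi$. This set is a union of at most $Q$ cosets of $\Delta_{r-1}\mathbb Z$, and it has two properties.

- If $t$ falsifies $\pi$, then $\operatorname{dist}(t,G_\pi)\le\Delta_r$.
- If $t$ is centred and satisfies $\pi$, then $\operatorname{dist}(t,G_\pi)\ge2^{c-1}\Delta_r\ge8k\Delta_r$. This is because all $2^c$ digits with the same leading bits also satisfy $\pi$.

Taking the minimum of $T_{\Delta_{r-1},o}$ over these cosets gives $q(t)+\operatorname{dist}(t,G_\pi)^\nu$. Form the convex combination of this gate, with weight $(\Delta_s/\Delta_r)^\nu$, and of $T_{\Delta_s,0}$. The result is

$$L_\pi(t)=q(t)+\gamma\left(\frac{\operatorname{dist}(t,G_\pi)}{\Delta_r}\right)^{\nu}+E_\pi(t),\qquad0\le E_\pi(t)\le\gamma.$$

For each clause, average its $k$ gates $L_\pi$. Let $F$ be the minimum of these averages. The two properties above give:

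- if the formula is unsatisfiable, then $F(t)\le q(t)+2\gamma$ for all $t\in[0,1/2]$;
- if it is satisfiable, then $F(t)\ge q(t)+8\gamma$ for some $t\in[0,1/2]$.

The number $\Gamma$ of gates, and the size of their coefficients, are polynomial in $v$.

*Step 4: the constraints.* We introduce the variable $t\in[0,1/2]$ and one variable $y\in[1,4]$ per gate.

- For an affine gate or a convex combination, we require $y$ to be at most the corresponding expression in $t$ or in the input variables.
- For a minimum, we require $y\le y'$ for each input $y'$.
- For a maximum with inputs $y',y''$, we add $x\in[-4,4]$ and require $x\le y'$, $-x\le y''$ and $y^2\le x^2$.
- For a gate (8), we add an integer $z\in[-1,1/\Delta]$ and require $\Delta z\le t-o$ and $y\le2+o+\Delta(z+1)$.

The last constraint involves the variable $y_F$ of the output gate:

$$q(t)+5\gamma-y_F\le0. \tag{9}$$

In case (a) this is the only nonlinear constraint. It has type (M), with $\mathcal K=\{t\}$ and $\kappa=2$. We take $\varepsilon=\gamma/(2\Gamma+1)$ in cases (a) and (b), and $\varepsilon=0$ in case (c).

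Suppose that the formula is satisfiable. Choose $t$ with $F(t)\ge q(t)+8\gamma$, and give each gate variable its value at $t$. For a maximum, take $x=y'$ if $y'\ge y''$, and $x=-y''$ otherwise. For (8), take $z=\lfloor(t-o)/\Delta\rfloor$. This point is feasible, so $X^*\ne\varnothing$.

Suppose that the formula is unsatisfiable, and that some box is $\varepsilon$-consistent. Denote its upper bounds by bars. We claim that for the $p$-th gate in topological order, $\bar y$ exceeds the value of that gate at $\bar t$ by at most $2p\varepsilon$. We argue by induction on $p$.

- For affine gates, convex combinations and minima, consistency of the upper face of $y$ adds at most $\varepsilon$ to the largest error of an input.
- For a maximum, consistency of the two faces of $x$ shows that $|x|\le\mu$ on the box, where $\mu=\max(\bar y',\bar y'')+\varepsilon\ge1$. The upper face of $y$ then gives $\bar y^2\le\mu^2+\varepsilon$, so $\bar y\le\mu+\varepsilon$.
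- For (8) we have $\varepsilon=0$. The bound $\bar z$ is an integer not exceeding $(\bar t-o)/\Delta$, so there is no error.

This proves the claim. Applying consistency of the upper face of $t$ to (9), we obtain

$$q(\bar t)+5\gamma\le\bar y_F+\varepsilon\le F(\bar t)+(2\Gamma+1)\varepsilon\le q(\bar t)+3\gamma,$$

a contradiction. Hence $X^*(\varepsilon)=\varnothing$ by Lemma 3.1.

Consequently, a box satisfying (2) is nonempty exactly when the formula is satisfiable. In all three cases

$$N=v^{O(1)},\qquad B(\varepsilon)\le v^{O(1)}Q^s\le v^{O(1)}2^{(1+c/b)v}.$$

Choose $b\ge2c/\alpha$. An algorithm as in the statement would decide satisfiability in time $2^{(1-\alpha/2)v}v^{O(1)}$ for every $k$, contradicting SETH. With $k=3$ and $b=1$, case (a) is a polynomial reduction of 3-SAT to deciding whether $X^*\ne\varnothing$. □

## 6 Conclusion

The LP approach to the FBBT limit extends from linear continuous constraints to bounded MINLPs of the types in Sect. 2.2. For smooth monotone constraints it lowers the dependence on the tolerance from $1/\varepsilon$ to $\varepsilon^{-1/2}$, and under SETH this exponent is final. A worst-case dependence polynomial in $\log(1/\varepsilon)$ is impossible unless P = NP, even with one square. Logarithmic dependence on the accuracy does return after a random relaxation of the right-hand sides.

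Our results are theoretical, and we report no experiments. Alg. 1 moves only one bound per pass, so an implementation should interleave it with ordinary FBBT rounds, which preserve its invariant.
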